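# Solving Linear Programs Exactly by Double Scaling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tardos showed that a linear program can be solved in a number of arithmetic operations that does not depend on its right-hand side or its costs. We give a deterministic algorithm of this kind that uses $O(n^{\omega+1}\log^3 n\,\log(n\kappa^*))$ arithmetic operations on programs with $n$ nonnegative variables, $m$ equations, and arbitrary real data. Here $\omega=2.38$ bounds the exponent of matrix multiplication, and $\kappa^*$ is the circuit imbalance of the constraint matrix under its best column scaling. Up to subpolynomial factors, this improves the bound of Dadush, Natura, and Végh by a factor of $m$. The algorithm scales the primal and dual variables separately, as the double scaling algorithm for network flows does, but it does not nest one scaling loop in the other. It advances along a whole frontier of pairs of scales at once, and it finishes within $4n+1$ rounds.

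## 1. Introduction

A *linear program* is given by a real $m\times n$ matrix $A$ of rank $m$ and vectors $b\in\mathbb R^m$ and $c\in\mathbb R^n$. The task is to

$$\text{minimize } c\cdot x \quad\text{subject to}\quad Ax=b,\ \ x\ge 0. \tag{1}$$

We index the variables by $E=\{1,\dots,n\}$ and assume $n\ge2$. A vector $x$ is *primal* if $Ax=b$. A vector $s$ is *dual* if $s-c$ lies in the row space of $A$. An *optimal pair* consists of a primal vector $x^*\ge0$ and a dual vector $s^*\ge0$ such that

$$x^*_e\,s^*_e=0 \text{ for all } e\in E \quad\text{(complementarity).} \tag{2}$$

To *solve* (1) is to find an optimal pair, or else a Farkas certificate that there is no nonnegative primal vector or no nonnegative dual vector. We count operations on real numbers at unit cost, as in [6].

A *circuit* of a linear subspace $V\subseteq\mathbb R^n$ is a nonzero vector of $V$ with minimal support. The *circuit imbalance* $\kappa(V)$ is the largest ratio $|g_f/g_e|$ between two nonzero entries of a circuit $g$, with $\kappa(\{0\})=1$. We write $\kappa(A)$ for $\kappa(\ker A)$, and $\kappa^*$ for the infimum of $\kappa(A\Lambda)$ over positive diagonal matrices $\Lambda$. A network matrix has imbalance one, and the imbalance of an integer matrix is at most its largest absolute subdeterminant. See [8] for a survey.

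The first polynomial bound for (1) that is independent of $b$ and $c$ is due to Tardos [14], for integer matrices. Three later algorithms apply to real matrices. We state their bounds in terms of circuit imbalance, which is within a factor of $n$ of the condition number $\bar\chi$ that they use [5].

- The interior point method of Vavasis and Ye [17] takes $O(n^{3.5}\log(n\kappa(A)))$ iterations.
- The method of Dadush, Huiberts, Natura, and Végh [5] takes $O(n^{2.5}\log n\log(n\kappa^*))$ iterations.
- The algorithm of Dadush, Natura, and Végh [6] makes $O(nm)$ calls to an approximate solver and uses $O(mn^{\omega+1+o(1)}\log(n\kappa^*))$ operations. For feasibility alone, $O(m)$ calls suffice.

The last bound is the best of this form known to us; see [7] for a recent account. A recent preprint [18] announces a bound of $O(nm^2+m^{50})$ with no dependence on $A$. We do not use that result.

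We show that (1) can be solved deterministically, without knowledge of $\kappa^*$, in

$$O\!\left(n^{\omega+1}\log^3 n\,\log(n\kappa^*)\right) \tag{3}$$

operations (Theorem 6.4). Throughout, $\omega=2.38$. When $m=\Theta(n)$, this lowers the exponent of $n$ from $4.38$ to $3.38$, and it matches the bound of [6] for feasibility up to subpolynomial factors. For matrices with entries $0,\pm1$, it is asymptotically smaller than the bound of [18] whenever $n\le m^{14}$.

Our starting point is the double scaling algorithm of Ahuja, Goldberg, Orlin, and Tarjan [1]. They asked whether scaling both the flows and the costs can do better than scaling either one. Their algorithm places a loop over a flow scale $\Delta$ inside a loop over a cost scale $\varepsilon$, so it visits a two-dimensional array of pairs $(\Delta,\varepsilon)$ one at a time. The $O(nm)$ calls in [6] also arise from two nested loops. We observe that only $O(n)$ rows and columns of such an array matter, and that an entire antidiagonal can be handled for the price of $O(\log n)$ approximate solutions. The rows and columns that matter depend on the unknown optimum, but the algorithm never has to identify them.

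We draw on four earlier ideas:

(1) Proximity arguments that turn approximate solutions into exact information, due to Tardos [14] and, for circuit imbalance, to Dadush, Natura, and Végh [6].

(2) Ordering the variables into layers and passing over scales at which nothing happens, as done by Vavasis and Ye [17] and, for flows, by Orlin [11].

(3) The alternative of Minty [10] that each variable can be made large in either the primal or the dual.

(4) The divide-and-conquer scheme of Tarjan [15] for finding the strong components of a growing graph.

Section 2 collects facts about bases and circuits. Section 3 describes a generic algorithm, and Section 4 bounds its number of rounds. Section 5 implements a round with an approximate solver. Section 6 removes the simplifying assumptions and proves (3). Section 7 discusses limitations and open problems.

## 2. Bases and Circuits

Until Section 6 we assume that (1) has an optimal pair and that a number $\kappa\ge\kappa(A)$ is known. Unmarked norms are maximum norms, and $x_S$ is the restriction of $x$ to $S$.

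A *basis* is a set $B\subseteq E$ indexing a nonsingular $m\times m$ submatrix $A_B$. Its *tableau* is $H=A_B^{-1}A$, with rows indexed by $B$. We denote by $x^B$ the primal vector that vanishes outside $B$, and by $s^B$ the dual vector that vanishes on $B$. For every primal $x$ and every dual $s$,

$$x^B_e=\sum_{f\in E}H_{ef}\,x_f\quad(e\in B),\qquad s^B_f=s_f-\sum_{e\in B}H_{ef}\,s_e\quad(f\notin B). \tag{4}$$

The following facts are standard. Part (a) is in [5,8], and part (b) is the conformal decomposition theorem [13].

**Lemma 2.1.** (a) The number $\kappa(A)$ is the maximum of one and the absolute values of all entries of all tableaus of $A$. Moreover, $\kappa(V^\perp)=\kappa(V)$ for every subspace $V$.

(b) Every $z\in V\subseteq\mathbb R^n$ is a sum of at most $n$ circuits $g$ of $V$, each of which has $g_f$ between $0$ and $z_f$ for all $f$.

A basis $B$ *spans* a set $S\subseteq E$ if the columns indexed by $B\cap S$ span those indexed by $S$. Equivalently,

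$$H_{ef}=0\quad\text{for all } e\in B\setminus S \text{ and } f\in S. \tag{5}$$

**Lemma 2.2.** If $B$ spans $S$, then for every primal $x$ and every dual $s$,

$$\|x^B_{E\setminus S}\|\le n\kappa\,\|x_{E\setminus S}\| \quad\text{and}\quad \|s^B_S\|\le n\kappa\,\|s_S\|.$$

*Proof.* By (5), the first formula in (4) involves only $x_{E\setminus S}$ when $e\notin S$, and the second involves only $s_S$ when $f\in S$. Each has at most $n$ terms, with coefficients at most $\kappa$ in absolute value. □

The *greedy basis* for an ordering of $E$ consists of the columns that are not spanned by earlier columns. It spans every prefix of the ordering. Fast Gaussian elimination [9] finds this basis, its tableau, $x^B$, and $s^B$ in $O(n^\omega)$ operations.

Let $(C,S,D)$ be a partition of $E$, and suppose that $B$ spans both $C$ and $C\cup S$. The *block* of $B$ on $S$ is the triple $(T,x^B_S,s^B_S)$, where $T$ is the submatrix of $H$ with rows $B\cap S$ and columns $S$. In a network, the block is what remains after the arcs of $C$ are contracted and those of $D$ are deleted. Parts of a partition may be empty.

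**Lemma 2.3.** In this situation $\kappa(T)\le\kappa$. Given only the block and a partition $(S_1,S_2,S_3)$ of $S$, we can compute in $O(|S|^\omega)$ operations the blocks on $S_1$, $S_2$, and $S_3$ of a basis that spans $C$, $C\cup S_1$, $C\cup S_1\cup S_2$, and $C\cup S$.

*Proof.* Regard the block as a small linear program with matrix $T$, right-hand side $x^B_{B\cap S}$, and cost vector $s^B_S$. By (5), $H$ is block triangular, and $T$ is its middle diagonal block. A pivot on an entry of $T$ preserves this form. It changes the block exactly as the same pivot changes the tableau and basic vectors of the small program.

Every basis of $T$ can be reached by such pivots. Hence every tableau of $T$ is a submatrix of a tableau of $A$, which gives $\kappa(T)\le\kappa$. For the second claim, replace $B\cap S$ by the greedy basis of $T$ for an ordering that lists $S_1$, $S_2$, and $S_3$ in turn. The required instances of (5) then hold. □

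## 3. A Generic Double Scaling Algorithm

Fix an optimal pair $(x^*,s^*)$ for use in the analysis, and let

$$\gamma=32n\kappa,\qquad \Gamma=\gamma^5 .$$

The algorithm carries no approximate solution from one round to the next. It keeps only a *label* $(p_e,q_e)\in[0,\infty]^2$ for each variable. Initially every label is $(\infty,\infty)$. The labels always satisfy

$$x^*_e\le p_e \ \text{ and }\ s^*_e\le q_e \quad\text{for all } e\in E \quad\text{(validity).} \tag{6}$$

A *point* is a pair $(\Delta,\varepsilon)$ of finite nonnegative numbers. One pair *dominates* another if it is at least as large in both coordinates. A point is *clear* if

$$p_e\le\Delta \ \text{ or }\ q_e\le\varepsilon \quad\text{for all } e\in E. \tag{7}$$

A point that dominates a clear point is clear, and lowering labels leaves clear points clear. The goal is to make $(0,0)$ clear. We then know, for every $e$, one factor in (2) that vanishes.

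The algorithm repeats the following *round* until $(0,0)$ is clear.

*Step 1 (order).* Replace every label by a label that dominates it and is maximal among the current labels. Order $E$ so that $p$ is nonincreasing and $q$ is nondecreasing.

*Step 2 (guess).* Compute the greedy basis $B$ for this ordering. Let $\bar x=x^B$ and $\bar s=s^B$.

*Step 3 (select).* Compute the list of *targets* described in Lemma 3.1.

*Step 4 (clear).* Lower labels, preserving (6), until every target is clear.

Step 1 preserves (6). It does not change the set of clear points, because (7) holds for all labels exactly when it holds for the maximal ones. The ordering exists because distinct maximal labels are incomparable.

To define the targets, we use the labels as they stand just after Step 1. Let

$$P(\Delta)=\{e: p_e\le\Delta/\Gamma\},\qquad Q(\varepsilon)=\{e:q_e\le\varepsilon/\Gamma\}.$$

These sets stay fixed for the rest of the round. Each $Q(\varepsilon)$ is a prefix of the ordering, and each $P(\Delta)$ is a suffix. A point $(\Delta,\varepsilon)$ is *accessible* if

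$$|\bar x_e|\le\Gamma^5\Delta \ \text{ for all } e\notin Q(\varepsilon),\qquad |\bar s_e|\le\Gamma^5\varepsilon \ \text{ for all } e\notin P(\Delta). \tag{8}$$

Informally, once $Q(\varepsilon)$ is contracted and $P(\Delta)$ is deleted, the remaining data are of moderate size in units of $\Delta$ and $\varepsilon$. A point that dominates an accessible point is accessible.

**Lemma 3.1.** In $O(n^2)$ operations we can find accessible points $(\Delta_1,\varepsilon_1),\dots,(\Delta_t,\varepsilon_t)$, with $t\le2n+1$, such that:

(a) $\Delta_{h+1}\le\Delta_h/\Gamma$ and $\varepsilon_h\le\varepsilon_{h+1}/\Gamma$ for $1\le h<t$;

(b) $P(\Delta_h)\cap Q(\varepsilon_h)=\emptyset$ for every $h$;

(c) once these points are clear, $(\Gamma\Delta,\Gamma\varepsilon)$ is clear for every accessible $(\Delta,\varepsilon)$.

*Proof.* Condition (8) is a conjunction of $2n$ clauses of the form "$\Delta\ge\xi$ or $\varepsilon\ge\zeta$." For $\Delta=0$, and for each finite value $\Delta=\xi$, find the least $\varepsilon$ that makes $(\Delta,\varepsilon)$ accessible, if there is one. This gives at most $2n+1$ accessible points, and every accessible point dominates one of them.

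Scan the positive first coordinates of these points in decreasing order. Keep the largest. Keep a later value if it is at most $1/\Gamma$ times the last value kept, and otherwise raise it to the last value kept. Treat the second coordinates in the same way. The points remain accessible, and no coordinate grows by more than a factor of $\Gamma$.

Now discard duplicates, points that dominate another point, and points that are already clear. Sort the remainder by decreasing first coordinate. Properties (a) and (c) hold.

For (b), suppose $e\in P(\Delta)\cap Q(\varepsilon)$. Every $f$ that precedes $e$ has $q_f\le q_e\le\varepsilon$, and every other $f$ has $p_f\le p_e\le\Delta$. Thus $(\Delta,\varepsilon)$ is clear and is not on the list. □

## 4. A Bound on the Number of Rounds

The analysis uses an array whose rows and columns are determined by $x^*$ and $s^*$. For each $e$ with $x^*_e>0$, take the least integral power of $\Gamma$ that is at least $x^*_e$, together with the three powers of $\Gamma$ just below it. List the distinct numbers obtained as

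$$\alpha_0>\alpha_1>\dots>\alpha_{r-1}.$$

Put $\alpha_i=0$ for $i\ge r$ and $\alpha_i=\infty$ for $i<0$. Define $\beta_j$ and $r'$ from $s^*$ in the same way. For $i,j\ge0$ we have $\alpha_{i+1}\le\alpha_i/\Gamma$ and $\beta_{j+1}\le\beta_j/\Gamma$. By complementarity, $r+r'\le4n$.

**Lemma 4.1.** Let $i,j\ge0$. If $x^*_e\le\alpha_{i-3}$, then $x^*_e\le\Gamma^3\alpha_i$. If $s^*_e\le\beta_{j-3}$, then $s^*_e\le\Gamma^3\beta_j$.

*Proof.* We may assume $x^*_e>0$. Let $\alpha_l$ be the least power of $\Gamma$ that is at least $x^*_e$. The hypothesis gives $l\ge i-3$. Hence $\alpha_i\ge\alpha_{l+3}=\alpha_l/\Gamma^3\ge x^*_e/\Gamma^3$. The proof for $s^*$ is the same. □

**Lemma 4.2.** After $k$ rounds, $(\alpha_i,\beta_j)$ is clear for all $i,j\ge0$ with $i+j<k$.

*Proof.* We use induction on $k$. There is nothing to prove for $k=0$. Assume the claim for $k$, and let $i+j=k$. By Lemma 3.1(c), it suffices to show that $(\Delta,\varepsilon)=(\alpha_i/\Gamma,\beta_j/\Gamma)$ is accessible in round $k+1$.

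Let $e\notin Q(\varepsilon)$, so that $q_e>\beta_j/\Gamma^2\ge\beta_{j+2}$. If $i\ge3$, the point $(\alpha_{i-3},\beta_{j+2})$ is clear by induction, and therefore $x^*_e\le p_e\le\alpha_{i-3}$. If $i<3$, the inequality $x^*_e\le\alpha_{i-3}$ is trivial. In both cases Lemma 4.1 gives $x^*_e\le\Gamma^3\alpha_i$.

The greedy basis spans the prefix $Q(\varepsilon)$. Lemma 2.2, applied with $x=x^*$, yields

$$|\bar x_e|\le n\kappa\,\Gamma^3\alpha_i\le\Gamma^5\Delta\quad\text{for all } e\notin Q(\varepsilon).$$

In the same way, every $e\notin P(\Delta)$ has $p_e>\alpha_{i+2}$. Hence $s^*_e\le\beta_{j-3}$, and so $s^*_e\le\Gamma^3\beta_j$. The greedy basis spans the prefix $E\setminus P(\Delta)$, so Lemma 2.2 gives $|\bar s_e|\le\Gamma^5\varepsilon$ on this set. This proves (8). □

**Theorem 4.3.** The generic algorithm stops after at most $4n+1$ rounds. At termination the set $N=\{e:p_e=0\}$ satisfies $x^*_N=0$ and $s^*_{E\setminus N}=0$.

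*Proof.* We have $(0,0)=(\alpha_r,\beta_{r'})$ and $r+r'\le4n$, so Lemma 4.2 gives the bound. The second claim follows from (6) and (7). □

## 5. Use of an Approximate Solver

It remains to implement Step 4. We first clear a single target, using the following consequence of the main theorem of van den Brand [2].

**Theorem 5.1** [2]. Let $M$ be a matrix with $\nu$ columns and linearly independent rows. Suppose that the system $Mz=d$, $z\ge0$ is feasible and that all its solutions satisfy $\|z\|_1\le R$. For $0<\delta\le1$, a deterministic algorithm finds, in $O(\nu^\omega\log^2\nu\,\log(\nu/\delta))$ operations, a vector $z\ge0$ with

$$\|Mz-d\|_1\le\delta\Big(R\sum_{i,j}|M_{ij}|+\|d\|_1\Big).$$

We call the computation in the next lemma a *probe*.

**Lemma 5.2.** Let $(\Delta,\varepsilon)$ be a point, let $(C,F,D)$ be a partition of $E$, and let $B$ span $C$ and $C\cup F$. Suppose that

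$$\|x^*_D\|\le\Delta/\Gamma,\qquad \|s^*_C\|\le\varepsilon/\Gamma,\qquad \|x^B_F\|\le\Gamma^6\Delta,\qquad \|s^B_F\|\le\Gamma^6\varepsilon. \tag{9}$$

Given the block of $B$ on $F$, we can partition $F$ into sets $F_p$ and $F_q$ such that $x^*_e\le\Delta$ on $F_p$ and $s^*_e\le\varepsilon$ on $F_q$. This takes $O(|F|^\omega\log^2n\,\log(n\kappa))$ operations.

*Proof.* Let $k=|F|\ge1$, and suppose first that $\Delta,\varepsilon>0$. Multiplying $b$ and $c$ by positive numbers, we may assume $\Delta=\varepsilon=\gamma^3$. Then $\|x^*_D\|\le\gamma^{-2}$ and $\|s^*_C\|\le\gamma^{-2}$.

Write the matrix of the block as $T=[\,I\ \ T_0\,]$, and put $T'=[\,-T_0^{\top}\ \ I\,]$. Let $V=\ker T$, so that $V^\perp=\ker T'$. Both subspaces have imbalance at most $\kappa$, by Lemmas 2.1 and 2.3.

By (4) and (5), the entries of $T(x^*_F-x^B_F)$ are the sums $-\sum_{f\in D}H_{ef}x^*_f$. Those of $T'(s^*_F-s^B_F)$ are the sums $\sum_{e\in B\cap C}H_{ef}s^*_e$. All are at most $n\kappa\gamma^{-2}\le1/\gamma$ in absolute value. Since $T$ and $T'$ contain identity matrices, we obtain, in the maximum norm,

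$$\operatorname{dist}(x^*_F-x^B_F,\;V)\le1/\gamma,\qquad \operatorname{dist}(s^*_F-s^B_F,\;V^\perp)\le1/\gamma. \tag{10}$$

*The system to be solved.* Put $u^0=x^B_F+(2/\gamma)\mathbf 1$ and $v^0=s^B_F+(2/\gamma)\mathbf 1$. Both have norm at most $\Gamma^7$. Consider the following linear system in $u,v\in\mathbb R^F$:

$$\begin{gathered}T(u-u^0)=0,\qquad T'(v-v^0)=0,\qquad u\ge0,\qquad v\ge0,\qquad u+v\ge2\cdot\mathbf 1,\\ v^0\cdot u+u^0\cdot v-u^0\cdot v^0\le k,\qquad \mathbf 1\cdot(u+v)\le\Gamma^{15}.\end{gathered} \tag{11}$$

For any $u$ and $v$,

$$u\cdot v=(v^0\cdot u+u^0\cdot v-u^0\cdot v^0)+(u-u^0)\cdot(v-v^0), \tag{12}$$

and the last term vanishes when the two equations of (11) hold.

We show that (11) is feasible. By (10), the polyhedron $\{u\in u^0+V: u\ge\mathbf 1/\gamma\}$ is nonempty. Let $u'$ be a vertex of it. Then $u'-\mathbf 1/\gamma$ is a basic solution of $Tw=T(u^0-\mathbf 1/\gamma)$. By (4), applied to $T$,

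$$\|u'\|\le n\kappa(\Gamma^6\gamma^3+1)+1\le\Gamma^7.$$

Likewise there is a vector $v'\in v^0+V^\perp$ with all entries between $1/\gamma$ and $\Gamma^7$.

The function $v'\cdot u-\sum_e\ln u_e$ attains its minimum over the positive vectors of $u^0+V$. Let $u$ be the minimizer, and put $v_e=1/u_e$. The optimality condition says that $v\in v'+V^\perp$. We have $u\cdot v=k$ and $u_e+v_e\ge2$. Finally, $(u-u')\cdot(v-v')=0$ gives

$$\mathbf 1\cdot(u+v)\le\gamma\,(u\cdot v'+u'\cdot v)=\gamma\,(k+u'\cdot v')\le\Gamma^{15}.$$

Thus $(u,v)$ satisfies (11).

*Solving it approximately.* With slack variables, (11) has $3k+2$ nonnegative variables and linearly independent equations. Its coefficients and all its solutions are bounded by a fixed power of $\Gamma$. By Theorem 5.1, within the stated number of operations we find a nonnegative vector whose total error in the equations is at most $\Gamma^{-16}$. From now on $u$ and $v$ denote the parts of this vector.

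The vectors $u-u^0$ and $v-v^0$ have norm at most $2\Gamma^{15}$. They lie within $\ell_1$-distance $\Gamma^{-16}$ of $V$ and $V^\perp$, respectively. Hence the last term of (12) is at most $1/2$. Together with (10), this gives

$$u,v\ge0,\qquad u+v\ge\mathbf 1,\qquad u\cdot v\le2n, \tag{13}$$

$$\|z-(x^*_F-u)\|\le4/\gamma,\qquad \|z'-(v-s^*_F)\|\le4/\gamma \quad\text{for some } z\in V,\ z'\in V^\perp. \tag{14}$$

We return $F_p=\{e:v_e\ge u_e\}$ and $F_q=F\setminus F_p$.

*Correctness.* Suppose that $e\in F_p$ and $x^*_e>\gamma^3$. By (13), $v_e\ge1/2$ and $u_e\le4n$, so $z_e\ge\gamma^3/2$. By Lemma 2.1(b), there is a circuit $g$ of $V$ with $g_e\ge z_e/n$ and with each $g_f$ between $0$ and $z_f$. Every nonzero entry of $g$ has absolute value at least $g_e/\kappa\ge16\gamma^2$. We consider the two signs.

- If $g_f>0$, then $z_f\ge16\gamma^2$, so $x^*_f>0$ by (14). Hence $s^*_f=0$ and $z'_f\ge v_f-4/\gamma$.
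- If $g_f<0$, then $z_f\le-16\gamma^2$, so $u_f\ge\gamma^2$ by (14). Hence $v_f\le2n/\gamma^2\le1/\gamma$ by (13), and $z'_f\le5/\gamma$.

Summing over $f$, we obtain

$$z'\cdot g\ \ge\ v_eg_e-\frac5\gamma\,\|g\|_1\ \ge\ g_e\Big(\frac12-\frac{5n\kappa}{\gamma}\Big)\ >\ 0 .$$

This is impossible, since $g\in V$ and $z'\in V^\perp$. Thus $x^*_e\le\gamma^3$ on $F_p$. Conditions (13) and (14) are unchanged when $(x^*,u,z,V)$ is exchanged with $(s^*,v,-z',V^\perp)$. The same argument therefore gives $s^*_e\le\gamma^3$ on $F_q$.

*Zero scales.* If $\Delta=0$, then (9) says that $x^*_D=0$ and $x^B_F=0$. So (9) also holds with any positive number in place of $\Delta$, and the normalized system (11) is the same for all of them. We solve it once. The resulting partition is correct for every positive $\Delta$, and hence for $\Delta=0$. The same reasoning applies to $\varepsilon$, or to both scales together. □

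Probing the targets independently could take about $n$ probes of full size in each round. We avoid this by probing the middle target first. Every variable is then contracted for all later targets or deleted for all earlier ones, so it takes part in only one of the two recursive calls.

The following procedure receives a range of targets, a partition $(C,S,D)$ of $E$, and the block on $S$ of a basis spanning $C$ and $C\cup S$. The sets $C$ and $D$ serve only in the analysis and are not stored. Step 4 is the call *clear*$(1,t;\emptyset,E,\emptyset)$, made with the basis of Step 2.

*clear*$(i,j;C,S,D)$.

*Step C.1 (split).* If $i>j$ or $S=\emptyset$, return. Otherwise let $h=\lfloor(i+j)/2\rfloor$, $S_1=S\cap Q(\varepsilon_h)$, $S_3=S\cap P(\Delta_h)$, and $F=S\setminus(S_1\cup S_3)$. Compute the block on $F$ by Lemma 2.3.

*Step C.2 (probe).* Apply Lemma 5.2 to the point $(\Delta_h,\varepsilon_h)$ and the partition $(C\cup S_1,\ F,\ S_3\cup D)$. For $e\in F_p$, replace $p_e$ by $\min\{p_e,\Delta_h\}$. For $e\in F_q$, replace $q_e$ by $\min\{q_e,\varepsilon_h\}$.

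*Step C.3 (recur).* Let $S'=S_1\cup F_q$ and $S''=F_p\cup S_3$. Compute blocks on $S'$ and $S''$ by applying Lemma 2.3 to $(S',S'',\emptyset)$. Call *clear*$(i,h-1;\ C,\ S',\ S''\cup D)$ and *clear*$(h+1,j;\ C\cup S',\ S'',\ D)$.

**Lemma 5.3.** This implementation of Step 4 preserves (6) and makes every target clear.

*Proof.* We claim that every call satisfies the following conditions for all $l$ with $i\le l\le j$:

(i) $q_e\le\varepsilon_l/\Gamma$ on $C$, and $p_e\le\Delta_l/\Gamma$ on $D$;

(ii) $D\cap Q(\varepsilon_l)=\emptyset$ and $C\cap P(\Delta_l)=\emptyset$.

They hold in the initial call. Consider a call in which they hold and the labels are valid. The sets $S_1$ and $S_3$ are disjoint by Lemma 3.1(b). We check (9) for the probe in Step C.2.

The first two inequalities follow from (i), (6), and the definitions of $P$ and $Q$. By (ii), the set $C\cup S_1$ contains $Q(\varepsilon_h)$. The target is accessible, so $|\bar x_e|\le\Gamma^5\Delta_h$ outside $C\cup S_1$. Lemma 2.2, applied with $x=\bar x$, gives the third inequality. Similarly $S_3\cup D$ contains $P(\Delta_h)$, so $|\bar s_e|\le\Gamma^5\varepsilon_h$ on $C\cup S_1\cup F$. Lemma 2.2, applied with $s=\bar s$, gives the fourth. Hence Step C.2 preserves (6).

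After that step, $q_e\le\varepsilon_h$ on $C\cup S'$ and $p_e\le\Delta_h$ on $S''\cup D$. So target $h$ is clear, and Lemma 3.1(a) shows that (i) holds in both recursive calls. For $l<h$ we have $Q(\varepsilon_l)\subseteq Q(\varepsilon_h)$, and this set misses $S''$. For $l>h$ we have $P(\Delta_l)\subseteq P(\Delta_h)$, and this set misses $S'$. Thus (ii) also holds in both calls.

Finally, if a call returns because $S=\emptyset$, all targets in its range are clear by (i). □

**Theorem 5.4.** If (1) has an optimal pair and $\kappa\ge\kappa(A)$ is given, the set $N$ of Theorem 4.3 can be found in $O(n^{\omega+1}\log^3n\,\log(n\kappa))$ operations.

*Proof.* The recursion has depth $O(\log n)$, and the sets $S$ at any one depth are disjoint. By Lemmas 2.3 and 5.2, one depth costs $O(n^\omega\log^2n\,\log(n\kappa))$ operations. Steps 1–3 cost $O(n^\omega)$. There are at most $4n+1$ rounds. □

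*Remark.* A short-step interior point method [12] can replace Theorem 5.1, at $O(\sqrt{|F|}\log(n\kappa))$ Newton steps per probe. Probes at the same depth are independent, so they can be run together as one block-diagonal system of order $O(n)$. Counted in this way, the algorithm takes $O(n^{1.5}\log n\log(n\kappa))$ Newton steps, a factor of $n$ fewer than the iteration bound of [5].

## 6. Exact Solutions and Column Scaling

We first pass from the set $N$ to exact solutions. This needs only a constant number of further runs of the same algorithm.

**Lemma 6.1.** Let $V$ be a subspace of $\mathbb R^k$, with $k\le n$ and $\kappa(V)\le\kappa$. If a given translate of $V$ contains a nonnegative vector, we can find one within the bound of Theorem 5.4.

*Proof.* Write the translate as $\{x:A'x=b'\}$, with $A'$ of full row rank, and use the costs $c_e=(1+\kappa)^e$. This program is feasible and has positive costs, so it has an optimal pair $(x^*,s^*)$.

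No circuit $g$ of $V$ has cost zero. Indeed, if $e$ is the last index in its support, then

$$\sum_{f<e}c_f|g_f|\le\kappa|g_e|\sum_{f<e}(1+\kappa)^f<c_e|g_e|.$$

Since $s^*\cdot g=c\cdot g$, the zero set of $s^*$ contains the support of no circuit. Theorem 5.4 gives a set $N$ with $x^*_N=0$ and with $s^*=0$ outside $N$. The columns outside $N$ are therefore independent, and Gaussian elimination finds $x^*$. □

**Theorem 6.2.** Given $\kappa\ge\kappa(A)$, we can solve (1) in $O(n^{\omega+1}\log^3n\,\log(n\kappa))$ operations, whether or not it has an optimal pair.

*Proof.* Suppose first that an optimal pair exists, and compute $N$. There is a nonnegative primal vector that vanishes on $N$, and a nonnegative dual vector that vanishes outside $N$. Any two such vectors form an optimal pair. Requiring some coordinates of a subspace to vanish creates no new circuits. So, by Lemma 2.1(a), Lemma 6.1 finds both vectors.

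In general, we begin by minimizing $\mathbf 1\cdot x'$ subject to $Ax-Ax'=b$ and $x,x'\ge0$. This program has an optimal pair. Its matrix has imbalance $\kappa(A)$, because its tableau entries are those of $A$ up to sign. If its value is zero, (1) is feasible. Otherwise its dual solution gives a vector $y$ with $A^\top y\le0$ and $b\cdot y>0$, which is a Farkas certificate.

We test for a nonnegative dual vector in the same way, using a matrix whose kernel is the row space of $A$. If both tests succeed, (1) has an optimal pair by the duality theorem. □

Next we replace $\kappa(A)$ by $\kappa^*$. A scaling with the following guarantee is computed in [5] in $O(n^2m^2+n^3)$ operations, which can exceed (3). We obtain one faster by shortening paths with pivots, a familiar device in matroid theory [16].

**Lemma 6.3.** In $O(n^\omega)$ operations we can find a positive diagonal matrix $\Lambda$ with $\kappa(A\Lambda)\le(\kappa^*)^3$.

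*Proof.* Compute the tableau $H$ of any basis $B$. Form the bipartite graph on $E$ in which $e\in B$ is adjacent to $f\notin B$ when $H_{ef}\ne0$. In each component choose a root and a breadth-first search tree. Scaling by $\Lambda=\operatorname{diag}(\lambda)$ changes $H_{ef}$ to $H_{ef}\lambda_f/\lambda_e$. Working outward from the roots, choose $\lambda$ so that all tree entries become $\pm1$.

Let $w$ be a variable and let $\rho\ne w$ be the root of its component. We claim that some circuit $g$ of $\ker(A\Lambda)$ has $|g_\rho|=|g_w|\ne0$. The tree path $\rho=w_0,w_1,\dots,w_l=w$ is a shortest path, so it has no chords, and its entries are $\pm1$.

- If $l\ge3$, pivot on the entry joining $w_1$ and $w_2$. Among the other vertices of the path, only the entry joining $w_0$ and $w_3$ changes, and it becomes $\pm1$. This leaves a chordless path of length $l-2$ with entries $\pm1$.
- If $l=2$, pivot on the entry joining $w_0$ and $w_1$. Then $w_0$ and $w_2$ are joined by an entry $\pm1$.

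Eventually $\rho$ and $w$ are joined by an entry $\pm1$. The circuit formed by the basis and the nonbasic one of the two proves the claim.

Now let $\Theta=\operatorname{diag}(\theta)$ be any positive diagonal matrix, and put $\kappa'=\kappa(A\Lambda\Theta)$. The circuits of $\ker(A\Lambda\Theta)$ are the vectors $\Theta^{-1}g$, where $g$ is a circuit of $\ker(A\Lambda)$. By the claim, $1/\kappa'\le\theta_w/\theta_\rho\le\kappa'$. The kernel is a direct sum over the components, so the support of each circuit lies in one component. Hence, for $e$ and $f$ in the support of $g$,

$$|g_f/g_e|\le\kappa'\,\theta_f/\theta_e\le(\kappa')^3.$$

Taking the infimum over $\Theta$ completes the proof. □

**Theorem 6.4.** A deterministic algorithm, given only the real data $A$, $b$, and $c$, solves (1) in $O(n^{\omega+1}\log^3n\,\log(n\kappa^*))$ arithmetic operations.

*Proof.* By Lemma 6.3, pass to the equivalent program with data $A\Lambda$, $b$, and $\Lambda c$. Run the algorithm of Theorem 6.2 with the guesses $\kappa=n,n^2,n^4,\dots$. Abandon a run if it attempts an undefined operation or exceeds the bound for its guess. An optimal pair or a Farkas certificate can be checked in $O(n^\omega)$ operations, and we stop at the first answer that passes.

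A run succeeds once its guess is at least $(\kappa^*)^3$. The bounds for successive guesses grow geometrically, so their sum is within a constant factor of the last. □

**Corollary 6.5.** If $A$ has integer entries of absolute value at most $a$, then (1) can be solved in $O(mn^{\omega+1}\log^3n\,\log(na))$ arithmetic operations, for arbitrary real $b$ and $c$.

*Proof.* By Cramer's rule and Hadamard's inequality, $\kappa^*\le\kappa(A)\le(a\sqrt m)^m$. □

## 7. Remarks

The saving in (3) comes from replacing a product by a sum. Nested scaling loops pay for every pair consisting of a primal scale and a dual scale, whereas our algorithm pays once for each scale. In fact the proof of Theorem 4.3 bounds the number of rounds by $4h+1$, where $h$ is the number of distinct values of $\lceil\log_\Gamma x^*_e\rceil$ plus the number of distinct values of $\lceil\log_\Gamma s^*_e\rceil$, taken over the positive entries of any optimal pair.

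The result has three limitations. It counts arithmetic operations, and we have not analyzed the bit complexity. It depends on the matrix through $\log\kappa^*$. It also uses dense linear algebra and takes no advantage of sparsity or of $m$ being much smaller than $n$. In particular, it does not improve Orlin's bound [11] for the minimum-cost flow problem itself.

Two questions remain open. One is whether the number of rounds can be brought close to $\min\{m,n-m\}$, in the spirit of the bounds for unbalanced transportation problems in [1]. The other is whether consecutive rounds can share work. Our rounds pass on nothing but labels, although the blocks they probe may differ in only a few variables. Exploiting this might bring the total close to $n^3\log(n\kappa^*)$.

## 8. References

[1] R. K. Ahuja, A. V. Goldberg, J. B. Orlin, and R. E. Tarjan, "Finding minimum-cost flows by double scaling," Report STAN-CS-88-1227, Stanford University, 1988; also *Math. Programming* 53 (1992), 243–266.

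[2] J. van den Brand, "A deterministic linear program solver in current matrix multiplication time," *Proc. ACM-SIAM Symp. on Discrete Algorithms* (2020), 259–278.

[3] M. B. Cohen, Y. T. Lee, and Z. Song, "Solving linear programs in the current matrix multiplication time," *J. ACM* 68 (2021). (The randomized predecessor of [2].)

[4] J. R. Bunch and J. E. Hopcroft, "Triangular factorization and inversion by fast matrix multiplication," *Math. Comp.* 28 (1974), 231–236. (The nonsingular case of [9].)

[5] D. Dadush, S. Huiberts, B. Natura, and L. A. Végh, "A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix," *Math. Programming* 204 (2024), 135–206.

[6] D. Dadush, B. Natura, and L. A. Végh, "Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers," *Proc. IEEE Symp. on Foundations of Computer Science* (2020); arXiv:2009.04942.

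[7] D. Dadush, L. A. Végh, and G. Zambelli, "On finding exact solutions of linear programs in the oracle model," arXiv:2606.11820, 2026.

[8] F. Ekbatani, B. Natura, and L. A. Végh, "Circuit imbalance measures and linear programming," arXiv:2108.03616, 2021.

[9] O. H. Ibarra, S. Moran, and R. Hui, "A generalization of the fast LUP matrix decomposition algorithm and applications," *J. Algorithms* 3 (1982), 45–56.

[10] G. J. Minty, "Monotone networks," *Proc. Roy. Soc. London A* 257 (1960), 194–212.

[11] J. B. Orlin, "A faster strongly polynomial minimum cost flow algorithm," *Oper. Res.* 41 (1993), 338–350.

[12] J. Renegar, "A polynomial-time algorithm, based on Newton's method, for linear programming," *Math. Programming* 40 (1988), 59–93.

[13] R. T. Rockafellar, "The elementary vectors of a subspace of $R^N$," in *Combinatorial Mathematics and Its Applications*, University of North Carolina Press, 1969, 104–127.

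[14] É. Tardos, "A strongly polynomial algorithm to solve combinatorial linear programs," *Oper. Res.* 34 (1986), 250–256.

[15] R. E. Tarjan, "An improved algorithm for hierarchical clustering using strong components," *Inform. Process. Lett.* 17 (1983), 37–41.

[16] K. Truemper, *Matroid Decomposition*, Academic Press, Boston, 1992.

[17] S. A. Vavasis and Y. Ye, "A primal-dual interior point method whose running time depends only on the constraint matrix," *Math. Programming* 74 (1996), 79–120.

[18] "Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations," preprint, arXiv:2612.15390, 2026.
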